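# ON FRACTIONAL MULTIFLOW LOCKING AND VC DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a family $\mathcal L$ of terminal sets has no three pairwise crossing members, then, by the locking theorem of Karzanov and Lomonosov, every undirected network has a multiflow attaining the minimum cuts of all members at once. We study what remains of this for an arbitrary family. Let $\alpha(\mathcal L)$ be the least $\alpha$ such that every network has a fractional multiflow attaining a $1/\alpha$ fraction of each of these cuts. Let $d$ be the dual VC dimension of $\mathcal L$, that is, the largest number of members whose Venn diagram has no empty cell. We prove that $d^{1/3}/65\le\alpha(\mathcal L)=O(d^{1/2})$ and that both exponents are best possible. If no terminal lies in more than $\Delta$ members, then also $\alpha(\mathcal L)=O(\Delta^{1/3})$, which is again best possible. Finally, for any metric that is a positive combination of the cuts in $\mathcal L$, the minimum cost of a 0-extension is at most $O(d)$ times the maximum weight of a fractional multiflow.

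None of the bounds depends on the number of terminals.

**Key words.** multiflow, locking, VC dimension, 0-extension, Lipschitz extension

**AMS subject classifications.** 05C21, 90C27, 05D05, 46B85

**1. Introduction.** A *network* consists of an undirected graph $G=(V,E)$, capacities $c:E\to\mathbf R_+$, and a set $T\subseteq V$ of *terminals*. A *multiflow* $x$ assigns nonnegative real weights to paths joining distinct terminals so that the total weight through an edge $e$ is at most $c(e)$. For $A\subseteq T$ let $x(A)$ be the weight of the paths with exactly one end in $A$, and let $\lambda(A)$ be the minimum capacity of a cut separating $A$ from $T-A$. Then $x(A)\le\lambda(A)$. We say that $x$ *$\alpha$-locks* a family $\mathcal L\subseteq 2^T$ if $x(A)\ge\lambda(A)/\alpha$ for all $A\in\mathcal L$. The *locking ratio* $\alpha(\mathcal L)$ is the least $\alpha\geq 1$ for which such a multiflow exists in every network with terminal set $T$.

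Lovász [15] and Cherkasky [2] showed that the family of singletons has ratio 1. Karzanov and Lomonosov [10] extended this to all families without three pairwise crossing members. Frank, Karzanov, and Sebő [4] gave a short proof of this locking theorem and derived from it both a min-max formula for multiflow maximization and a theorem on node demands. They also raised the question of locking theorems under other hypotheses on $\mathcal L$. For exact locking by edge-disjoint paths in all inner Eulerian graphs there are none, by a result of Karzanov and Pevzner [11]. This leaves open how much must be lost for a given family, and which property of the family is responsible for the loss.

The general bounds known to us depend on $k=|T|$. The rounding theorems for Karzanov's 0-extension problem [9], due to Calinescu, Karloff, and Rabani [1] and Fakcharoenphol et al. [3], give $\alpha(\mathcal L)=O(\log k/\log\log k)$. They underlie Moitra's cut sparsifiers [18], which are graphs on $T$ whose cuts approximate $\lambda$. Makarychev and Makarychev [16] related sparsifiers to Lipschitz extension. Together with the recent solutions of Ball's extension problem [19, 20], their work gives sparsifiers of quality $\tilde O(\sqrt{\log k})$; these are not required to be routable in $G$.

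Our main result is that the loss is governed by a Vapnik–Chervonenkis (VC) dimension. Call $A_1,\dots,A_d\subseteq T$ *independent* if all $2^d$ cells of their Venn diagram in $T$ are nonempty. Two sets are independent precisely if they cross. The *dimension* $d$ of $\mathcal L$ is the largest number of independent members. We prove
$$d^{1/3}/65\le\alpha(\mathcal L)\le O(d^{1/2}),$$
and we show that each side is attained up to a constant factor. Thus a class of families has bounded locking ratio if and only if it has bounded dimension. For instance, halfplanes cut out a family of bounded ratio from any set of terminals in the plane, although arbitrarily many of its members may cross pairwise. We also show that the worst ratio of a family of $m$ sets has order $m^{1/3}$.

The same tools apply to maximization. For a metric built from the cuts in $\mathcal L$, the maximum weighted multiflow and the cheapest partition of $V$ among the terminals differ by a factor $O(d)$. Lee and Naor [13] obtained a bound of this form with the doubling dimension in place of $d$. The doubling dimension is unbounded already for $d=1$.

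Throughout, $\mathcal L$ is a nonempty family of nonempty proper subsets of $T$, so $d\ge1$. Its *degree* $\Delta$ is the largest number of members containing a common terminal. Constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute. For $t\in T$ let $\chi_t\in\{0,1\}^{\mathcal L}$ indicate the members containing $t$. Let $\mathcal L(s,t)$ be the set of members containing exactly one of $s,t$. Given positive weights $w_A$ $(A\in\mathcal L)$, we write $w(\mathcal M):=\sum_{A\in\mathcal M}w_A$ and
$$\|a\|_1:=\sum_A w_A|a_A|,\qquad \|a\|_2^2:=\sum_A w_Aa_A^2,\qquad \delta(s,t):=w(\mathcal L(s,t))=\|\chi_s-\chi_t\|_1 .$$

**2. The locking problem.** A graph is *inner Eulerian* if all nonterminal nodes have even degree. We start from the following theorem.

THEOREM 2.1 (see [10, 4]). *Let $G$ be inner Eulerian with unit capacities, and let $\mathcal L$ have no three pairwise crossing members. Then some system of edge-disjoint paths 1-locks $\mathcal L$.*

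For general families one has to allow fractional weights. Take a star with terminal leaves $1,2,3,4$ and the sets $\{1,2\},\{1,3\},\{1,4\}$. Each has $\lambda=2$, but any system of edge-disjoint paths has no path across one of them. With fractional weights we obtain the following.

APPROXIMATE LOCKING THEOREM 2.2. *Every family $\mathcal L$ of dimension $d$ and degree $\Delta$ satisfies*
$$d^{1/3}/65\le\alpha(\mathcal L)\le O\big(\min(d^{1/2},\Delta^{1/3})\big).$$

A family consisting of $d$ independent sets has $\Delta=d$, so the lower bound has the right order. So does the upper bound, for all values of the two parameters.

THEOREM 2.3. *For all integers $1\le d\le\Delta$ there is a family $\mathcal L$ with at most $\Delta$ members, no $d+1$ of them pairwise crossing, such that $\alpha(\mathcal L)=\Omega(\min(d^{1/2},\Delta^{1/3}))$.*

The upper bounds are proved in section 4 and the lower bounds in section 5. Here we translate the problem into one about metrics, using duality as in [18, 16].

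Fix $w$. A *host* is a finite set $Y\supseteq T$ with a semimetric $\rho$ such that $\rho\ge\delta$ on $T$ and $R(v):=\min_{t\in T}\rho(v,t)$ is positive for $v\notin T$. Let $t_v$ be a terminal nearest to $v$, with $t_v=v$ for $v\in T$. Put $Y_r:=\{v:R(v)\le r\}$.

For a network let $\mu:=\max_x\sum_Aw_Ax(A)$. This is the maximum weight of a multiflow when a path from $s$ to $t$ earns $\delta(s,t)$ per unit. We have
$$\mu=\inf\Big\{\sum_{uv\in E}c(uv)\rho(u,v):(V,\rho)\text{ is a host}\Big\}.\tag{2.1}$$
Indeed, "$\le$" follows from the triangle inequality. Conversely, linear programming duality gives edge lengths of total cost $\mu$ under which every path between terminals $s,t$ has length at least $\delta(s,t)$. Increase all lengths slightly, give the nonedges a very large length, and take the shortest path metric.

LEMMA 2.4. *For $\alpha\ge1$ the following are equivalent.*

(a) *Every network has a multiflow that $\alpha$-locks $\mathcal L$.*

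(b) *$\sum_Aw_A\lambda(A)\le\alpha\mu$ for every network and every positive $w$.*

(c) *For every positive $w$ and every host there is a map $F:Y\to[0,1]^{\mathcal L}$ with $F(t)=\chi_t$ for $t\in T$ and $\|F(u)-F(v)\|_1\le\alpha\rho(u,v)$ for $u,v\in Y$.*

*Proof.* Clearly (a) implies (b). If (a) fails, then the vector $(\lambda(A))$ lies outside the polyhedron of vectors dominated by some $(\alpha x(A))$. A strictly separating vector $w$ is nonnegative, and after a small perturbation it is positive. Hence (b) fails.

Assume (c), and let $(V,\rho)$ be a host. For $0<\theta<1$ the set $\{v:F_A(v)>\theta\}$ meets $T$ in $A$. Averaging over $\theta$ gives $\lambda(A)\le\sum c(uv)|F_A(u)-F_A(v)|$. Summing with weights $w_A$ and using (2.1), we get (b).

Assume (b), and put arbitrary capacities $c$ on the complete graph on a host $Y$. The indicators of minimum cuts form a map $F$ with $F(t)=\chi_t$ and
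$$\sum c(uv)\|F(u)-F(v)\|_1=\sum w_A\lambda(A)\le\alpha\sum c(uv)\rho(u,v).$$
The difference of the two outer expressions is convex in $F$ and linear in $c$. By the minimax theorem one $F$ serves for all $c$ of total capacity 1, which is (c). □

The next lemma lets us work at one distance from $T$ at a time. It is a standard device of Whitney type; compare [13].

LEMMA 2.5. *Let $K\ge1$. Suppose that for each $r>0$ there is a random map $F_r:Y_r\to[0,1]^{\mathcal L}$ such that, for $u,v\in Y_r$,*
$$\|F_r(v)-\chi_{t_v}\|_1\le Kr\quad\text{always},\tag{2.2}$$
$$\mathbf E\|F_r(u)-F_r(v)\|_1\le K\rho(u,v)\quad\text{if }\rho(u,v)\le r.\tag{2.3}$$
*Then there is a random map $F$ on $Y$ with $F(t)=\chi_t$ for $t\in T$ and $\mathbf E\|F(u)-F(v)\|_1\le22K\rho(u,v)$ for all $u,v$. For $v\notin T$ the value $F(v)$ is one of the $F_r(v)$.*

*Proof.* Let $U$ be uniform in $[0,1)$ and independent of the $F_r$. For $v\notin T$ put $r(v):=2^{\lfloor\log_2R(v)+U\rfloor+1}$ and $F(v):=F_{r(v)}(v)$. Note that $R(v)<r(v)<4R(v)$.

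Let $R:=R(u)\ge R(v)$ and $\ell:=\rho(u,v)$. Since $\delta(t_u,t_v)\le2R+\ell$, (2.2) gives $\|F(u)-F(v)\|_1\le10KR+\ell$. This suffices if $\ell\ge R/2$. Otherwise $R(v)\ge R-\ell>\ell$, and
$$\Pr(r(u)\ne r(v))\le-\log_2(1-\ell/R)\le2\ell/R.$$
Using (2.3) when $r(u)=r(v)$, we bound the expected distance by $K\ell+(2\ell/R)(10KR+\ell)\le22K\ell$. □

**3. Samples and VC dimension.** No network occurs in this section. We allow $\mathcal L$ to contain several copies of a set, which does not affect its dimension. The dimension enters only through the Sauer–Shelah lemma.

THEOREM 3.1 (see [21]). *On any $q$ coordinates the vectors $\chi_s$ $(s\in T)$ have at most $\sum_{i\le d}\binom qi$ distinct restrictions.*

The first lemma is a Poisson form of the double sampling argument of Vapnik and Chervonenkis [22].

LEMMA 3.2. *Fix $t\in T$, $\mathcal M\subseteq\mathcal L$, and $z>0$. Let $n_A$ $(A\in\mathcal L)$ be independent Poisson variables with means $zw_A$. Write $n(\mathcal C):=\sum_{A\in\mathcal C}n_A$ and*
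$$X:=\max\{zw(\mathcal C)/2-n(\mathcal C):\ \mathcal C=\mathcal M\cap\mathcal L(s,t),\ s\in T\}.$$
*Then $\mathbf E\,e^X\le\exp(3.5d+zw(\mathcal M)/16)$.*

*Proof.* Let $n'$ be an independent copy of $n$. For fixed $\mathcal C$ we have $\mathbf E(3/2)^{n'(\mathcal C)}=e^{zw(\mathcal C)/2}$. Apply this, given $n$, to a maximizing $\mathcal C$. Since $1/e<1/2$, we obtain
$$\mathbf E\,e^X\le\mathbf E\max_{\mathcal C}\,(3/2)^{n'(\mathcal C)}(1/2)^{n(\mathcal C)}.$$

Condition on $n+n'$, regarded as a collection of points placed on the members of $\mathcal L$. Let $q$ be the number of points on $\mathcal M$. The points are divided between $n$ and $n'$ by independent fair coins, so for each fixed $\mathcal C$ the product has conditional expectation 1. The product depends only on which points lie on $\mathcal C$, and by Theorem 3.1 there are at most $\sum_{i\le d}\binom qi$ possibilities. Bound the maximum by the sum over these. As $q$ is Poisson with mean $m:=2zw(\mathcal M)$,
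$$\mathbf E\,e^X\le\sum_{i\le d}\frac{m^i}{i!}\le32^de^{m/32}.$$
Finally, $\ln32<3.5$. □

Next we round a fractional vector to a random terminal. For $a,b\in[0,1]^{\mathcal L}$ put
$$h(a,b)^2:=\sum_Aw_A\Big((\sqrt{a_A}-\sqrt{b_A})^2+(\sqrt{1-a_A}-\sqrt{1-b_A})^2\Big).$$
In particular $h(\chi_s,\chi_t)^2=2\delta(s,t)$.

LEMMA 3.3. *There are probability distributions $\nu_a$ on $T$, one for each $a\in[0,1]^{\mathcal L}$, such that for all $a,b$ and all $t\in T$,*
$$\sum_p\sqrt{\nu_a(p)\nu_b(p)}\ge e^{-h(a,b)^2},\tag{3.1}$$
$$\sum_p\nu_a(p)\,\delta(p,t)\le28d+16\|a-\chi_t\|_1,\tag{3.2}$$
$$\sum_p\nu_{\chi_t}(p)\,e^{\delta(p,t)/4}\le e^{7d}.\tag{3.3}$$

The distribution $\nu_a$ will be the output of a learning rule. Error bounds without logarithmic factors, such as (3.2) and (3.3), are known in learning theory [7, 14, 6]. Our rule may use $w$, which permits a short direct proof.

*Proof.* Choose $J\ge1$ with $2^J\ge w(\mathcal L)$, and put $z_j:=2^{-j}$. For $j=0,\dots,J-1$, the $j$th *observation* contains, for each $A$, a Poisson number of points $(A,1)$ with mean $z_jw_Aa_A$ and a Poisson number of points $(A,0)$ with mean $z_jw_A(1-a_A)$. All these numbers are independent. Let $\mathrm{err}_j(s)$ be the number of points $(A,i)$ of the $j$th observation with $i\ne\chi_s(A)$.

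Let $p_J$ be a fixed terminal. For $j=J-1,\dots,0$ let $p_j$ be the terminal $s$ minimizing
$$\mathrm{err}_j(s)+z_j\,\delta(s,p_{j+1})/4,$$
with ties broken by a fixed order. Define $\nu_a$ as the distribution of $p_0$.

Call the left side of (3.1) the *affinity* of the two distributions. Poisson distributions with means $m,m'$ have affinity $\exp(-(\sqrt m-\sqrt{m'})^2/2)$, and affinity is multiplicative for products. Since $\sum z_j<2$, the observations for $a$ and those for $b$ have affinity at least $e^{-h(a,b)^2}$. The terminal $p_0$ is the same function of the observations in both cases. By the Cauchy–Schwarz inequality, applying a function cannot decrease affinity. This proves (3.1).

Now fix $t$ and put $\eta_j:=z_j\delta(p_j,t)/4$. Then $\eta_J\le1/4$.

CLAIM. *For $j<J$ we have $\eta_j\le X_j+2\,\mathrm{err}_j(t)$, where $X_j$ is a random variable with $\mathbf E(e^{X_j}\mid p_{j+1})\le\exp(3.5d+\eta_{j+1}/2)$.*

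*Proof.* Let $\mathcal M:=\mathcal L(p_{j+1},t)$ and $\mathcal N:=\mathcal L(p_j,t)$. Their symmetric difference is $\mathcal L(p_j,p_{j+1})$, so
$$\delta(p_j,p_{j+1})-\delta(t,p_{j+1})=w(\mathcal N)-2w(\mathcal M\cap\mathcal N).$$
Let $n_A$ count the points $(A,0)$ and $(A,1)$ of the $j$th observation. A point with $A\in\mathcal N$ is an error for exactly one of $p_j$ and $t$. Hence
$$\mathrm{err}_j(p_j)-\mathrm{err}_j(t)\ge n(\mathcal M\cap\mathcal N)-2\,\mathrm{err}_j(t).$$
Comparing $p_j$ with $t$ in the minimization, we find
$$\eta_j\le z_jw(\mathcal M\cap\mathcal N)/2-n(\mathcal M\cap\mathcal N)+2\,\mathrm{err}_j(t).$$
Let $X_j$ be the maximum in Lemma 3.2 for $\mathcal M$ and $z_j$. The $n_A$ are independent of $p_{j+1}$, and $z_jw(\mathcal M)=8\eta_{j+1}$. The claim follows. □

If $a=\chi_t$, then $\mathrm{err}_j(t)=0$, and the claim gives $\mathbf Ee^{\eta_j}\le e^{3.5d}(\mathbf Ee^{\eta_{j+1}})^{1/2}$. By downward induction $\mathbf Ee^{\eta_j}\le e^{7d}$. For $j=0$ this is (3.3).

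In general $\mathbf E\,\mathrm{err}_j(t)=z_j\|a-\chi_t\|_1$. The claim and Jensen's inequality give
$$\mathbf E\eta_j\le3.5d+\mathbf E\eta_{j+1}/2+2\|a-\chi_t\|_1.$$
Thus $\mathbf E\eta_j\le7d+4\|a-\chi_t\|_1$ for all $j$, and (3.2) follows. □

We would like to replace $w$ by a random unweighted subfamily $\mathcal S$ that does not greatly stretch any distance. Independent sampling does not achieve this, since among sufficiently many terminals some are unlucky. The excess can, however, be charged to individual terminals.

A *$(\kappa,D)$-sample* is a random pair $(\mathcal S,y)$, where $\mathcal S\subseteq\mathcal L$ and $y:T\to\mathbf R_+$, such that

1. $\Pr(A\in\mathcal S)\ge w_A$ for every $A$,
2. $\mathbf E\,y(t)\le D$ for every $t$,
3. always, and for all $s,t\in T$,
$$|\mathcal S\cap\mathcal L(s,t)|\le\kappa\,\delta(s,t)+y(s)+y(t).\tag{3.4}$$

LEMMA 3.4. *If all $w_A\le1$, then there is an $(18,32d)$-sample.*

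*Proof.* Put each $A$ into $\mathcal S$ independently with probability $w_A$. Write $N(s,t):=|\mathcal S\cap\mathcal L(s,t)|$ and
$$Z(t):=\sum_p\nu_{\chi_t}(p)\,(5/4)^{N(t,p)}\ge1,\qquad y(t):=4.5\ln Z(t).$$
We have $\mathbf E(5/4)^{N(t,p)}=\prod_{A\in\mathcal L(t,p)}(1+w_A/4)\le e^{\delta(t,p)/4}$. Hence $\mathbf EZ(t)\le e^{7d}$ by (3.3), and $\mathbf Ey(t)\le32d$ by Jensen's inequality.

For every $p$ we have $N(s,t)\le N(s,p)+N(t,p)$. By (3.1) and the Cauchy–Schwarz inequality,
$$e^{-2\delta(s,t)}(5/4)^{N(s,t)/2}\le\sum_p\sqrt{\nu_{\chi_s}(p)(5/4)^{N(s,p)}\;\nu_{\chi_t}(p)(5/4)^{N(t,p)}}\le\sqrt{Z(s)Z(t)}.$$
Taking logarithms and using $1/\ln(5/4)<4.5$, we obtain (3.4). □

**4. Upper bounds.** A sample yields a map that is Lipschitz in the Euclidean norm and close to the terminal vectors in the 1-norm. The plan of extending a random linear functional and then taking its linear part is familiar from extension into Hilbert space [17, 8]. The charges $y$ are what frees it from the number of terminals.

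LEMMA 4.1. *If a $(\kappa,D)$-sample exists, then every host admits a map $H:Y\to[0,1]^{\mathcal L}$ such that, for $u,v\in Y$ and $t\in T$,*
$$\|H(u)-H(v)\|_2\le2\kappa\rho(u,v),\qquad\|H(v)-\chi_t\|_1\le8(D+\kappa\rho(v,t)).$$

*Proof.* Let $\gamma_A$ $(A\in\mathcal L)$ be independent uniform signs, independent of the sample. Put $B_v(s):=y(s)+\kappa\rho(v,s)$ and
$$g(v):=\max_{s\in T}\Big(\sum_{A\in\mathcal S}\gamma_A\chi_s(A)-2B_v(s)\Big).$$
Let $s(v)$ be the first maximizer in a fixed order of $T$. Define
$$H_A(v):=\mathbf E(\gamma_Ag(v)\mid A\in\mathcal S),\qquad q_A:=\Pr(A\in\mathcal S)\ge w_A.$$

The random variables $q_A^{-1/2}\gamma_A\mathbf 1_{A\in\mathcal S}$ are orthonormal, and their inner products with $g(v)$ are $\sqrt{q_A}\,H_A(v)$. Since $|g(u)-g(v)|\le2\kappa\rho(u,v)$ always holds, Bessel's inequality gives the first estimate.

For the second, let $N:=|\mathcal S\cap\mathcal L(s(v),t)|$. The maximality of $s(v)$ and (3.4) give
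$$2B_v(s(v))-2B_v(t)\le N\le B_v(s(v))+B_v(t).$$
Hence $B_v(s(v))\le3B_v(t)$, and so $N\le4B_v(t)$.

Fix a sample with $A\in\mathcal S$, and fix all signs except $\gamma_A$. Let $g^\pm$ and $s^\pm$ be the values of $g(v)$ and $s(v)$ for $\gamma_A=\pm1$. Evaluating each maximizer at the other sign, we get
$$\chi_{s^-}(A)\le(g^+-g^-)/2\le\chi_{s^+}(A).$$
The number $H_A(v)$ is an average of the middle term, so it lies in $[0,1]$. Moreover, the middle term equals $\chi_t(A)$ unless $A$ separates $t$ from $s^+$ or from $s^-$. Therefore
$$|H_A(v)-\chi_t(A)|\le2\Pr(A\in\mathcal L(s(v),t)\mid A\in\mathcal S).$$
Multiplying by $q_A$ and summing, we obtain $\|H(v)-\chi_t\|_1\le2\mathbf EN\le8\mathbf EB_v(t)$, as required. □

We may *split* a member $A$ into copies that share the weight $w_A$ equally. This changes neither $\delta$ nor $d$. Averaging over the copies turns a map for the split family into a map for $\mathcal L$. It preserves the vectors $\chi_t$ and increases neither norm.

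LEMMA 4.2. *For every host and every $\beta>0$ there is a map $H:Y\to[0,1]^{\mathcal L}$ such that, for $u,v\in Y$ and $t\in T$,*
$$\|H(u)-H(v)\|_2\le36\sqrt\beta\,\rho(u,v),\qquad\|H(v)-\chi_t\|_1\le256\,d/\beta+144\,\rho(v,t).$$

*Proof.* Split the members until all weights are at most $1/\beta$. Apply Lemmas 3.4 and 4.1 to the weights $\beta w$ and the host $(Y,\beta\rho)$. □

To return from the Euclidean norm to the 1-norm, we freeze the coordinates that are close to 0 or 1. Let $\varphi(\xi)$ be the median of $0$, $3\xi-1$, and $1$, and apply $\varphi$ to vectors coordinatewise.

LEMMA 4.3. *Let $a,a'\in[0,1]^{\mathcal L}$ and $b\in\{0,1\}^{\mathcal L}$, with $\|a-b\|_1\le m$ and $\|a'-b\|_1\le m$. Then*
$$\|\varphi(a)-b\|_1\le3m,\qquad\|\varphi(a)-\varphi(a')\|_1\le3\sqrt{6m}\,\|a-a'\|_2.$$

*Proof.* The function $\varphi$ is 3-Lipschitz and fixes 0 and 1, which gives the first inequality. We have $\varphi(a_A)=\varphi(a'_A)$ unless $a_A$ or $a'_A$ differs from $b_A$ by more than $1/3$. These exceptional members have total weight at most $6m$. Apply the Cauchy–Schwarz inequality to them. □

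*Proof of the upper bounds in Theorem 2.2.* Fix $w$, a host, and $r>0$. It suffices to construct a map $F_r$ satisfying (2.2) and (2.3), once with $K=O(d^{1/2})$ and once with $K=O(\Delta^{1/3})$. The expectation of the map from Lemma 2.5 then satisfies condition (c) of Lemma 2.4.

Let $u,v\in Y_r$ with $\rho(u,v)\le r$; we allow $u=v$. Both points are within distance $2r$ of $t_v$.

For the first bound take $H$ from Lemma 4.2 with $\beta:=\sqrt d/r$, and put $F_r:=\varphi\circ H$. Lemma 4.3 applies to $H(v),H(u)$ with $b=\chi_{t_v}$ and $m=O(\sqrt d\,r)$. It gives (2.2), and also
$$\|F_r(u)-F_r(v)\|_1=O(\sqrt{m\beta})\,\rho(u,v)=O(\sqrt d)\,\rho(u,v).$$

For the second bound let $\beta:=\Delta^{2/3}/r$. Call $A$ *heavy* if $\beta w_A\ge1$, and *light* otherwise. Split each heavy $A$ into $\lceil\beta w_A\rceil\le2\beta w_A$ copies. For this family of copies, with weights multiplied by $\beta$, taking all copies and $y=0$ is a $(2,0)$-sample. Apply Lemma 4.1 with the host $(Y,\beta\rho)$, and set $H_A:=0$ for light $A$.

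Let $b$ arise from $\chi_{t_v}$ by setting the light coordinates to zero. Then $\|H(u)-H(v)\|_2\le4\sqrt\beta\,\rho(u,v)$, and Lemma 4.3 applies with $m=32r$. Thus $F_r:=\varphi\circ H$ satisfies (2.3) with $K=O(\sqrt{\beta r})=O(\Delta^{1/3})$. At most $\Delta$ light members contain $t_v$, so
$$\|F_r(v)-\chi_{t_v}\|_1\le96r+\Delta/\beta=O(\Delta^{1/3})\,r.$$
This is (2.2). □

**5. Lower bounds.** For $n\ge1$ let $M:=\lceil\sqrt n\,\rceil$ and $T_n:=\{0,1,\dots,M\}^n$. The *grid family* $\mathcal G_n$ consists of the sets
$$\{t\in T_n:t_i\ge j\}\qquad(1\le i\le n,\ 1\le j\le M).$$
It has $nM\le2n^{3/2}$ members. Being a union of $n$ chains, it has no $n+1$ pairwise crossing members.

LEMMA 5.1. $\alpha(\mathcal G_n)\ge\sqrt n/36$.

As in [8, 16], we linearize a Lipschitz extension. We then use the averaging argument behind Grünbaum's bound [5] on the projection constant of $\ell_1^n$. Estimating only the trace of the derivative allows the side of the grid to be as small as $\sqrt n$, which is needed for the exponent $1/3$.

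*Proof.* Let $\alpha:=\alpha(\mathcal G_n)$ and take unit weights. Then $\delta$ is the ordinary $\ell_1$-distance $|s-t|_1$. Let $W$ be the space of real functions on $\{-1,1\}^n$ with the maximum norm. We regard $\ell_1^n$ as a subspace of $W$ by identifying $\xi$ with the function $\varepsilon\mapsto\langle\varepsilon,\xi\rangle$; this is an isometry.

Every finite subset of $W$ containing $T_n$ is a host. By Lemma 2.4 and Tychonoff's theorem there is a map as in (c) defined on all of $W$. Adding its coordinates along each chain, we obtain a map $\Phi:W\to[0,M]^n$ that fixes $T_n$ and is $\alpha$-Lipschitz into $\ell_1^n$. Every $\xi\in[0,M]^n$ is within $n/2$ of $T_n$, so
$$|\Phi(\xi)-\xi|_1\le(\alpha+1)n/2\le\alpha n.\tag{5.1}$$

Let $\psi(\xi):=\prod_i4M^{-2}\min(\xi_i,M-\xi_i)$ on $[0,M]^n$, and let $\psi:=0$ elsewhere. This is a Lipschitz probability density on $\mathbf R^n$. For $z\in W$ define
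$$\Psi(z):=\int\Phi(\xi+z)\psi(\xi)\,d\xi,\qquad\sigma(z):=-\sum_i\int\Phi_i(\xi+z)\,\partial_i\psi(\xi)\,d\xi.$$
Then $\Psi$ is $\alpha$-Lipschitz and $\sigma$ is continuous. A change of variables shows that $\sigma(z)$ is the sum over $i$ of the derivative of $\Psi_i$ at $z$ along the unit vector $e_i\in\ell_1^n$.

CLAIM 1. $\sigma(0)\le\alpha\sqrt{3n}$.

*Proof.* By Rademacher's theorem and the continuity of $\sigma$, it suffices to bound $\sigma(z)$ at a point where $\Psi$ has a derivative $P:W\to\ell_1^n$. There $\|P\|\le\alpha$ and $\sigma(z)=\sum_i(Pe_i)_i$.

For uniform $\theta\in\{-1,1\}^n$ let $u_\theta\in W$ be the function $\varepsilon\mapsto\operatorname{sgn}\langle\varepsilon,\theta\rangle$, which has norm at most 1. By symmetry $\mathbf E\,\theta_iu_\theta=b\,e_i$, where $b:=\mathbf E|\theta_1+\dots+\theta_n|/n$. The sum of the signs has second moment $n$ and fourth moment at most $3n^2$, so Hölder's inequality gives $b\ge1/\sqrt{3n}$. Now $b\,\sigma(z)=\mathbf E\langle\theta,Pu_\theta\rangle\le\alpha$. □

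CLAIM 2. $\sigma(0)\ge n/2-16\alpha\sqrt n$.

*Proof.* Since $-\int\xi_i\,\partial_i\psi=1$,
$$\sigma(0)=n-\sum_i\int(\Phi_i(\xi)-\xi_i)\,\partial_i\psi(\xi)\,d\xi.$$
In the $i$th integral, the region where $\min(\xi_i,M-\xi_i)<M/16$ contributes at most $M\cdot4M^{-2}\cdot M/8=1/2$ in absolute value. Outside that region $|\partial_i\psi|\le16\psi/M$. By (5.1) the remaining parts of the $n$ integrals contribute at most $16\alpha n/M\le16\alpha\sqrt n$ in total. □

The two claims give $\alpha\ge\sqrt n/(32+2\sqrt3)\ge\sqrt n/36$. □

*Proof of Theorem 2.3.* The case $\Delta=1$ is trivial. Otherwise take $\mathcal G_n$ with $n:=\min(d,\lfloor(\Delta/2)^{2/3}\rfloor)$. □

*Proof of the lower bound in Theorem 2.2.* We may assume $d\ge2$. Put $n:=\lfloor(d/2)^{2/3}\rfloor$. Then $|\mathcal G_n|\le d$, so we can match the members of $\mathcal G_n$ with independent members of $\mathcal L$. Identify each point of $T_n$ with a terminal of $T$ having the same membership pattern. A network with terminal set $T_n$ becomes one with terminal set $T$ when the other terminals are added as isolated nodes. This affects neither the multiflows nor the minimum cuts of the matched sets. Since $n\ge(d/2)^{2/3}/2$, we get $\alpha(\mathcal L)\ge\sqrt n/36\ge d^{1/3}/65$. □

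**6. Maximization.** Fix a network and positive weights $w$. A map $f:V\to T$ that fixes every terminal partitions $V$ into classes with one terminal each. Its *cost* is $\sum_{uv\in E}c(uv)\delta(f(u),f(v))$. Let $\tau$ be the minimum cost; finding it is the 0-extension problem [9]. Since $f^{-1}(A)$ meets $T$ in $A$,
$$\mu\le\sum_Aw_A\lambda(A)\le\tau.\tag{6.1}$$
By Theorem 2.2 the middle term is $O(\sqrt d)\,\mu$. The cuts in that term are chosen separately, whereas $\tau$ requires them to come from one partition.

THEOREM 6.1. *Let $\mathcal L$ have dimension $d$ and let $w$ be positive. Every host admits a random map $f:Y\to T$ that fixes $T$ and satisfies*
$$\mathbf E\,\delta(f(u),f(v))\le O(d)\,\rho(u,v)\qquad(u,v\in Y).$$
*Consequently $\mu\le\tau\le O(d)\,\mu$ in every network.*

*Proof.* The last assertion follows from the first by (2.1). For the first we may assume that $\rho=\delta$ on $T$. Indeed, shortening each terminal pair to length $\delta$ and passing to shortest paths achieves this, increases no distance, and leaves $R(v)$ unchanged.

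By Lemma 2.5 it suffices to find, for each $r$, a random map $f_r:Y_r\to T$ such that $F_r(v):=\chi_{f_r(v)}$ satisfies (2.2) and (2.3) with $K=O(d)$.

Take $H$ from Lemma 4.2 with $\beta:=d/r$, and put $a_A(v):=\sin^2(\pi H_A(v)/2)$. The function $\xi\mapsto\sin^2(\pi\xi/2)$ is $(\pi/2)$-Lipschitz and fixes 0 and 1. Hence $\|a(v)-\chi_{t_v}\|_1=O(r)$ on $Y_r$. Apply Lemma 3.3 with the weights $\beta w$, and write $\nu^v$ for the distribution belonging to $a(v)$. By (3.2) there is an absolute constant $C\ge1$ with
$$\sum_s\nu^v(s)\rho(v,s)\le r+28d/\beta+16\|a(v)-\chi_{t_v}\|_1\le Cr.\tag{6.2}$$

The pair $(\sqrt{a_A},\sqrt{1-a_A})$ equals $(\sin(\pi H_A/2),\cos(\pi H_A/2))$. So, with $h$ computed for the weights $\beta w$,
$$h:=h(a(u),a(v))\le(\pi/2)\sqrt\beta\,\|H(u)-H(v)\|_2=O(\beta)\,\rho(u,v).$$
By the Cauchy–Schwarz inequality, two distributions of affinity $\omega$ have $\ell_1$-distance at most $2\sqrt{1-\omega^2}$. Thus (3.1) gives
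$$\sum_s|\nu^u(s)-\nu^v(s)|\le2\sqrt2\,h=O(d/r)\,\rho(u,v).\tag{6.3}$$

We now cut off distant terminals. Let $m_v(s)$ be $\nu^v(s)$ times the median of $0$, $2-\rho(v,s)/(2Cr)$, and $1$. Then $m_v(s)=0$ if $\rho(v,s)\ge4Cr$. By (6.2) and Markov's inequality, $\sum_sm_v(s)\ge1/2$. By (6.3),
$$\sum_s|m_u(s)-m_v(s)|\le\sum_s|\nu^u(s)-\nu^v(s)|+\frac{\rho(u,v)}{2Cr}=O(d/r)\,\rho(u,v).\tag{6.4}$$

We round all $m_v$ simultaneously by the method of Kleinberg and Tardos [12]. Draw an infinite sequence of independent uniform points $(s,\xi)\in T\times[0,1]$. Say that $v$ *accepts* a point if $\xi<m_v(s)$, and let $f_r(v)$ be the terminal of the first point that $v$ accepts. Then $\delta(f_r(v),t_v)\le5Cr$, which gives (2.2).

If the first point accepted by $u$ or $v$ is accepted by both, then $f_r(u)=f_r(v)$. Hence
$$\Pr(f_r(u)\ne f_r(v))\le\frac{\sum_s|m_u(s)-m_v(s)|}{\sum_s\max(m_u(s),m_v(s))}\le2\sum_s|m_u(s)-m_v(s)|.$$
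For $\rho(u,v)\le r$ we always have $\delta(f_r(u),f_r(v))\le9Cr$. Together with (6.4), this gives (2.3). □

*Remark.* By (6.1) and Lemma 2.4, the supremum of $\tau/\mu$ over all networks and weights is at least $\alpha(\mathcal L)$. So this ratio, too, is bounded on a class of families if and only if the dimension is bounded. Its worst value in dimension $d$ lies between $\sqrt d/36$ and $O(d)$; we have not determined its order.

Theorem 6.1 also extends any Lipschitz map $g$ from $(T,\delta)$ into a Banach space to any host, with loss $O(d)$, by the formula $v\mapsto\mathbf E\,g(f(v))$.

**7. Special families and algorithmic aspects.** The dimension is often easy to estimate.

COROLLARY 7.1. *Every network has a fractional multiflow that $\alpha$-locks $\mathcal L$, where*

(a) *$\alpha=O(\sqrt q)$ if $\mathcal L$ has no $q+1$ pairwise crossing members;*

(b) *$\alpha=O(\sqrt n)$ if $T\subseteq\mathbf R^n$ and the members are cut out by halfspaces or Euclidean balls;*

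(c) *$\alpha=O(1)$ if the members are intervals of a cyclic order of $T$;*

(d) *$\alpha=O(\sqrt{\log 2q})$ if every member has at most $q$ elements;*

(e) *$\alpha=O(\sqrt{\log 2q})$ if, in the given network, $\lambda_0:=\min\{\lambda(A):\emptyset\ne A\subsetneq T\}$ is positive and $\lambda(A)\le q\lambda_0$ for every member.*

*The bounds in* (a) *and* (b) *are best possible up to a constant factor.*

*Proof.* Consider $d$ independent members. They cross pairwise, which gives (a).

An arrangement of $d>n$ hyperplanes in $\mathbf R^n$ has fewer than $2^d$ cells. Both balls and halfspaces become halfspaces in $\mathbf R^{n+1}$ under $t\mapsto(t,|t|^2)$, so $d\le n+1$ in (b).

Three cyclic intervals determine at most six nonempty cells, so $d\le2$ in (c). In (d), each of the $d$ members contains $2^{d-1}$ nonempty cells, so $2^{d-1}\le q$.

In (e), minimum cuts for the $d$ members divide $V$ into $2^d$ cells, each containing a terminal. The boundary of each cell has capacity at least $\lambda_0$. Every edge between cells lies in one of the $d$ cuts and is counted in two boundaries. Hence $2^d\le2dq$, and $d=O(\log2q)$.

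The grid families show that (a) and (b) cannot be improved. □

Cyclic intervals can be locked exactly when the graph is planar and Eulerian and the terminals lie in that order on one face; see the remark in section 2 of [4]. By (c), dropping planarity costs only a constant factor for fractional multiflows. Part (d) with $q=|T|$ gives one multiflow that attains an $\Omega(1/\sqrt{\log|T|})$ fraction of every terminal cut.

When $\mathcal L$ is listed explicitly and $c$ is rational, the multiflow of Theorem 2.2 can be found in deterministic polynomial time. First compute each $\lambda(A)$ by a maximum flow computation. Then introduce one flow for each pair of terminals, and maximize $\theta$ subject to the joint capacity constraints and $x(A)\ge\theta\lambda(A)$ for $A\in\mathcal L$, with $\theta\le1$. This linear program has size polynomial in $|\mathcal L|$ and the size of the network, and its optimum is at least $1/\alpha(\mathcal L)$. The dimension need not be known, and the random constructions above are used only in the analysis.

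REFERENCES

[1] G. Calinescu, H. Karloff, and Y. Rabani, *Approximation algorithms for the 0-extension problem*, SIAM J. Comput., 34 (2004), pp. 358–372.

[2] B. V. Cherkasky, *A solution of a problem of multicommodity flows in a network*, Ekonom.-Mat. Metody, 13 (1977), pp. 143–151. (In Russian.)

[3] J. Fakcharoenphol, C. Harrelson, S. Rao, and K. Talwar, *An improved approximation algorithm for the 0-extension problem*, in Proc. 14th ACM–SIAM Symposium on Discrete Algorithms, 2003, pp. 257–265.

[4] A. Frank, A. V. Karzanov, and A. Sebő, *On integer multiflow maximization*, SIAM J. Discrete Math., 10 (1997), pp. 158–170.

[5] B. Grünbaum, *Projection constants*, Trans. Amer. Math. Soc., 95 (1960), pp. 451–465.

[6] S. Hanneke, *The optimal sample complexity of PAC learning*, J. Mach. Learn. Res., 17 (2016), paper 38.

[7] D. Haussler, N. Littlestone, and M. K. Warmuth, *Predicting $\{0,1\}$-functions on randomly drawn points*, Inform. and Comput., 115 (1994), pp. 248–292.

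[8] W. B. Johnson and J. Lindenstrauss, *Extensions of Lipschitz mappings into a Hilbert space*, Contemp. Math., 26 (1984), pp. 189–206.

[9] A. V. Karzanov, *Minimum 0-extensions of graph metrics*, European J. Combin., 19 (1998), pp. 71–101.

[10] A. V. Karzanov and M. V. Lomonosov, *Systems of flows in undirected networks*, in Mathematical Programming, O. I. Larichev, ed., Institute for System Studies, Moscow, 1978, pp. 59–66. (In Russian.)

[11] A. V. Karzanov and P. A. Pevzner, *A complete description of the class of cut-nondetermined maximum multicommodity flow problems*, in Combinatorial Methods for Flow Problems, Institute for System Studies, Moscow, 1979, pp. 70–81. (In Russian.)

[12] J. Kleinberg and É. Tardos, *Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields*, J. ACM, 49 (2002), pp. 616–639.

[13] J. R. Lee and A. Naor, *Extending Lipschitz functions via random metric partitions*, Invent. Math., 160 (2005), pp. 59–95.

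[14] P. M. Long, *The complexity of learning according to two models of a drifting environment*, Mach. Learn., 37 (1999), pp. 337–354.

[15] L. Lovász, *On some connectivity properties of Eulerian graphs*, Acta Math. Acad. Sci. Hungar., 28 (1976), pp. 129–138.

[16] K. Makarychev and Y. Makarychev, *Metric extension operators, vertex sparsifiers and Lipschitz extendability*, Israel J. Math., 212 (2016), pp. 913–959.

[17] M. B. Marcus and G. Pisier, *Characterizations of almost surely continuous $p$-stable random Fourier series and strongly stationary processes*, Acta Math., 152 (1984), pp. 245–301.

[18] A. Moitra, *Approximation algorithms for multicommodity-type problems with guarantees independent of the graph size*, in Proc. 50th IEEE Symposium on Foundations of Computer Science, 2009, pp. 3–12.

[19] A. Naor, *De-Höldering factorization*, preprint, arXiv:2609.07564, 2026.

[20] OpenAI, *Metric Markov cotype two of $\ell_1$*, preprint, github.com/openai/math, 2026.

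[21] N. Sauer, *On the density of families of sets*, J. Combin. Theory Ser. A, 13 (1972), pp. 145–147.

[22] V. N. Vapnik and A. Ya. Chervonenkis, *On the uniform convergence of relative frequencies of events to their probabilities*, Theory Probab. Appl., 16 (1971), pp. 264–280.
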